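# The Spectrum of Signatures Along a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the target of a controlled differential equation is measured many times on one individual, the rows of the signature design matrix come from growing pieces of a single path. We determine the decay of its singular values. For a time-augmented path in $\mathbb R^d$ of regularity $H$, let $\kappa$ solve $e^{-\kappa}+(d-1)e^{-\kappa H}=1$. We prove that $\log\sigma_j\sim-\log^2 j/(2\kappa)$ almost surely for Brownian motion, for fractional Brownian motion with $H>1/4$, for integrated fractional Brownian motions, and for a generic path of any Hölder regularity $H>1/2$. No path of the same regularity has a slower decay. The main step is a Norris lemma that holds at all orders at once, with a sharp exponent. As a consequence, $M$ noisy measurements determine $\exp((1+o(1))\sqrt{\kappa\log M})$ coefficients of the dynamics, and the minimax error for fitting the target is this number divided by $M$.

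## 1. Introduction

Many systems are observed only once: there is one history of an epidemic in a region, and one history of a price. Bleistein, Fermanian, Jannot and Guilloux (2023) model a target $y$ as the solution of a controlled differential equation (CDE) driven by a feature path $x$. They expand it as

$$y_t=\sum_w\theta_w\,S^w(x_{[0,t]}),\tag{1}$$

where $S^w$ is the signature coefficient of the word $w$. Since $\theta$ does not depend on time, each measurement of $y$ adds a row to a linear regression. The estimation term of their oracle inequality depends only on the total number $M$ of rows. In their epidemiological application, all rows come from one path.

**One trajectory.** How many directions of $\theta$ do these rows reveal? The answer must depend on the path. Along a cubic spline with $K$ pieces, coefficients of depth at most $N$ are piecewise polynomials of degree at most $3N$. The design then has rank at most $K(3N+1)$, although it has more than $d^N$ columns. Along a Brownian path there are no exact linear relations, but there may be very accurate approximate ones.

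**Contributions.** We find the size of these approximate relations for rough and smooth paths. A deterministic compression argument bounds the singular values from above. Our main contribution is the matching lower bound for paths that the statistician does not choose: it holds for every process whose near future is unpredictable at its natural scale. We then derive sharp rates for regression. The exponent $\kappa$ decreases with $H$, so rougher features reveal more of the dynamics.

**Related works.** Qualitative identification from one input goes back to the universal inputs of Sussmann (1979) and Sontag and Wang (2008); see also Boullé et al. (2026). Bourdon et al. (2026) study linear independence of signature coefficients as random variables. Guo et al. (2025), Horvath et al. (2026) and Bayer and Kellermann (2026) analyse signature regression over a population of paths, which involves a different Gram operator.

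The closest quantitative results we know are the lemma of Norris (1986) and its pathwise form by Hairer and Pillai (2013). They bound an integrand by a fixed power of its integral. Iterating them through $N$ levels gives a doubly exponential lower bound, whereas the true order turns out to be $e^{-\Theta(N^2)}$. Coman and Poletsky (2003) answer an analogous question for ordinary polynomials on the exponential curve.

We borrow the small-ball method from Koltchinskii and Mendelson (2015), and its blockwise martingale form from Simchowitz et al. (2018). We also use the Volterra form of (1) (Fliess et al., 1983).

**Overview.** Section 2 gives the setting, Section 3 the results and Section 4 the examples. The proofs are in the supplementary material.

## 2. Model and Assumptions

### 2.1 The Design Matrix

Let $d\ge2$ and $x_t=(t,\bar x_t)\in\mathbb R^d$ for $t\in[0,1]$. Words are written in the alphabet $\{1,\dots,d\}$, where the letter $1$ stands for time. For a word of length $|w|=k$,

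$$S^w(x_{[s,t]})=\int_{s<r_1<\dots<r_k<t}dx^{w_1}_{r_1}\cdots dx^{w_k}_{r_k}.$$

We write $y^\theta$ for the function (1) and, for $B\ge1$, set

$$\Theta_B=\{\theta:\ |\theta_w|\le B^{|w|}\text{ for all }w\}.$$

Up to scaling, the coefficients of a linear readout of a linear CDE lie in such a class. Every finitely supported $\theta$ arises in this way, with the truncated signature as the state.

The measurement times $t_1,t_2,\dots$ are i.i.d. uniform on $[0,1]$ and independent of $x$. The design matrix is

$$\mathbf S_N=\big(S^w(x_{[0,t_l]})\big)_{l\le M,\ |w|\le N}.$$

We allow $N=\infty$, in which case $\mathbf S_\infty\mathbf S_\infty^\top$ is the Gram matrix of the signature kernel. Let $\sigma_j(M,N)$ be the $j$-th largest singular value of $M^{-1/2}\mathbf S_N$. The feature path is known exactly and is not normalized.

### 2.2 Assumptions on the Feature Path

Write $H=m+\alpha$ with $m\ge0$ an integer and $0<\alpha\le1$. We call $x$ *$H$-regular* if $\bar x$ has an $\alpha$-Hölder derivative of order $m$. When $H\le1/2$, we require $\bar x$ to be given as a weakly geometric $H$-Hölder rough path, so that its signature is defined.

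Fix $H>0$.

**Assumption 1.** Almost surely, $x$ is $H'$-regular for every $H'<H$.

The next assumption is a form of local nondeterminism (Berman, 1973). Let $(\mathcal F_s)$ be a filtration to which $x$, its derivatives and its rough path lift are adapted. Call $\psi\in C^\infty([0,1],\mathbb R^{d-1})$ a *test path* if it vanishes near $0$, and extend it by zero to negative times.

**Assumption 2.** There is an integer $q\ge1$ such that, for every $H''>H$, the following holds with some constant $C$. Let $0\le s<s+h\le1$. Almost surely, for every test path $\psi$, translating $\bar x$ by $h^{H''}\psi((\cdot-s)/h)$ changes the conditional law of $\bar x_{[0,s+h]}$ given $\mathcal F_s$ by at most $C\|\psi\|_{C^q}$ in total variation.

## 3. Theoretical Guarantees

### 3.1 Mathematical Setup

Give weight $1$ to the letter $1$ and weight $H$ to every other letter. Let $|w|_H$ be the total weight of $w$, and let $V_T$ be the space of $\theta$ supported on words with $|w|_H\le T$. Define $\kappa=\kappa(H)>0$ by

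$$e^{-\kappa}+(d-1)e^{-\kappa H}=1.$$

The function $F(T)=\dim V_T+1/(d-1)$ is constant for $T<0$, and satisfies $F(T)=F(T-1)+(d-1)F(T-H)$ for $T\ge0$. Comparison with $e^{\kappa T}$ gives

$$\dim V_T\asymp e^{\kappa T},\qquad T\ge0.\tag{2}$$

### 3.2 Main Results

The first lemma is deterministic. It says that all possible targets lie close to a space of small dimension.

**Lemma 3.1.** *Let $x$ be $H'$-regular for every $H'<H$, and let $\eta>0$ and $B\ge1$. For all large $j$ there is a linear space $E_j$ of bounded functions, with $\dim E_j<j$, such that*

$$\sup_{\theta\in\Theta_B}\ \inf_{g\in E_j}\|y^\theta-g\|_\infty\le\exp\Big(-(1-\eta)\frac{\log^2j}{2\kappa}\Big).$$

The second lemma limits cancellation between signature coefficients. It is uniform in $\theta$, so the coefficients may be chosen after seeing the path.

**Lemma 3.2 (A Norris lemma at all orders).** *Under Assumptions 1 and 2, almost surely, for every $\eta>0$,*

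$$\sup_{\theta\in V_T,\ \|\theta\|_2=1}\operatorname{Leb}\Big\{t:\ |y^\theta_t|<e^{-(1+\eta)\kappa T^2/2}\Big\}\xrightarrow[T\to\infty]{}0.$$

By (2), the exponents in the two lemmas agree.

**Theorem 3.3 (A log-normal law).** *Under Assumptions 1 and 2, there is $C=C(d,H)$ such that, almost surely,*

$$\log\sigma_j(M,N)=-(1+o(1))\frac{\log^2j}{2\kappa}\qquad\text{as }j\to\infty,$$

*uniformly over $M\ge Cj$ and $C\log j\le N\le\infty$. The upper bound needs only Assumption 1, and holds for all $M$, all $N$ and arbitrary measurement times.*

Now observe $Y_l=y^\theta_{t_l}+\varepsilon_l$ for $l\le M$, with independent standard Gaussian noise. Put $\mathbf y=\mathbf S_\infty\theta$ and

$$j_M=\exp\sqrt{\kappa\log M}.$$

Expectations below are over the noise only.

**Theorem 3.4 (What one trajectory reveals).** *Under Assumptions 1 and 2, the following hold almost surely as $M\to\infty$.*

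*(i) For every $B\ge1$,*

$$\inf_{\widehat{\mathbf y}}\ \sup_{\theta\in\Theta_B}\ \frac1M\,\mathbb E\|\widehat{\mathbf y}-\mathbf y\|_2^2=\frac{j_M^{\,1+o(1)}}{M}.$$

*(ii) Let $0<\eta<1$ and $T=\lfloor(1-\eta)\sqrt{\log M/\kappa}\rfloor$, so that $\dim V_T\asymp j_M^{1-\eta}$. Least squares on $V_T$ satisfies $\sup_{\theta\in V_T}\mathbb E\|\widehat\theta-\theta\|_2^2\to0$. Conversely, no estimator is uniformly consistent on the unit balls of subspaces of $\ell^2$ of dimension at least $j_M^{1+\eta}$.*

Part (i) concerns the loss of Bleistein et al. (2023). Their estimation term has order $M^{-1/2}$, under a weaker growth condition on $\theta$ and for any number of individuals. On one trajectory the optimal rate is nearly $1/M$. Part (ii) gives the reason: almost all directions of $\theta$ are invisible. An excellent fit is therefore weak evidence that the dynamics have been learned.

## 4. Examples

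For a non-integer $H>1/4$, let $X^H$ be the $\lfloor H\rfloor$-fold primitive, from time $0$, of a fractional Brownian motion in $\mathbb R^{d-1}$ with index $H-\lfloor H\rfloor$. For $H\le1/2$ we use the lift of Coutin and Qian (2002), which is the Stratonovich lift when $H=1/2$.

**Proposition 4.1.** *Assumptions 1 and 2 hold for $\bar x=X^H$. Moreover, for every $H>1/2$ there is an $H$-regular Gaussian process $G$ such that they hold for $\bar x=\bar x^0+\delta G$, for every deterministic $H$-regular $\bar x^0$ and every $\delta>0$.*

The second statement says that the law is generic in each Hölder space, in the sense of prevalence (Hunt et al., 1992). Galeati and Gubinelli (2024) use fractional perturbations in a similar way. Our conclusions also survive absolutely continuous changes of law, such as adding a bounded adapted drift to Brownian motion.

For one feature and time ($d=2$), the exponents are as follows.

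| Feature path | $H$ | $e^{\kappa}$ |
|---|---|---|
| Brownian motion | $1/2$ | $(3+\sqrt5)/2$ |
| Generic Lipschitz path | $1$ | $2$ |
| Integrated Brownian motion | $3/2$ | $1.7548\ldots$ |
| Generic $C^{1,1}$ path | $2$ | $(1+\sqrt5)/2$ |

## 5. Conclusion

Along one trajectory, the singular values of the signature follow a log-normal law whose constant depends only on the dimension and the regularity of the path.

Two questions are left open. First, Theorem 3.3 does not reach the bottom of the spectrum of $\mathbf S_N$. For $M\ge e^{CN}$, our proofs place its smallest singular value at $e^{-\Theta(N^2)}$, but they determine the constant only when $H=1$. Second, the lower bounds of Theorem 3.4 put no restriction on the dimension of the CDE state. Prior knowledge of a small state dimension may allow faster learning.

# Supplementary Material

## A. Mathematical details

### A.1 Polynomial inequalities

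Let $Q$ be a polynomial of degree at most $k$. On an interval of length $\ell$, Markov's inequality states that $\|Q'\|_\infty\le2k^2\|Q\|_\infty/\ell$.

Consider the simplex $\Delta_j=\{0\le s_1\le\dots\le s_j\le b\}$. Apply Markov's inequality on the segments joining a point to two vertices that differ only in coordinate $a$, and subtract. This gives

$$\sup_{\Delta_j}|\partial_aQ|\le\frac{4k^2}{b}\sup_{\Delta_j}|Q|.\tag{3}$$

We also use the Remez inequality of Brudnyi and Ganzburg (1973): for measurable $U\subset[0,1]^j$,

$$\sup_{[0,1]^j}|Q|\le\big(4j/\operatorname{Leb}(U)\big)^k\sup_U|Q|.\tag{4}$$

### A.2 Rough paths

Let $z$ be a weakly geometric $\alpha$-Hölder rough path on $[0,1]$, with homogeneous norm $\|z\|$. We use the following facts (Friz and Victoir, 2010, Chapters 8 and 9).

- It is a limit of Lipschitz paths, with uniform convergence of every signature coefficient.
- The time augmentation $\widehat z=(t,z)$ and the translate $z+\psi$ by a $1$-Lipschitz path are obtained by passing to this limit. Their norms are at most $C(1+\|z\|)$.
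- Its coefficients satisfy $|S^w|\le(C\|z\|)^{|w|}/(|w|!)^\alpha$.

Write $Z_{s,t}=S(\widehat z_{[s,t]})$. Rescaling time by $t-s$ and space by $(t-s)^\alpha$ gives

$$|Z^u_{s,t}|\le A^{|u|}(t-s)^{|u|_\alpha},\qquad A=C(1+\|z\|).\tag{5}$$

Finally, if $1/\alpha$ is not an integer, every $\alpha$-Hölder path has such a lift (Lyons and Victoir, 2007).

### A.3 A Taylor formula for every regularity

Fix a small $\epsilon>0$ and write $H'=H-\epsilon=m+\alpha$, where $m=\lceil H\rceil-1$ and $1/\alpha$ is not an integer. Let $\kappa'$ and $V'_T$ be the objects of Section 3.1 for $H'$. Then $V_T\subset V_T'$, and $\kappa'\to\kappa$ as $\epsilon\to0$.

Let $z$ be the $m$-th derivative of $\bar x$. If $m=0$, it carries the lift that defines the signature of $x$. If $m\ge1$, choose any lift. Define the state

$$\chi_t=(S(x_{[0,t]}),\gamma_t),\qquad \gamma^{i,l}_t=\frac{d^l}{dt^l}x^i_t\quad(2\le i\le d,\ 1\le l\le m).$$

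Give $\gamma^{i,l}$ the weight $H'-l\ge\alpha$, and give $S^w$ the weight $|w|_{H'}$. Let $\mathcal P_T$ be the span of the formal monomials $S^w\gamma^\beta$ of weight at most $T$, with the $\ell^1$ norm on coefficients. Summing (2) over the multi-index $\beta$ gives

$$\dim\mathcal P_T\le Ce^{\kappa'T}.\tag{6}$$

Let $\partial_a$ map $S^{wa}$ to $S^w$ and annihilate the words that do not end in $a$. If $m=0$, set $D_a=\partial_a$. If $m\ge1$, set

$$D_1=\partial_1+\sum_{i\ge2}\Big(\gamma^{i,1}\partial_i+\sum_{l<m}\gamma^{i,l+1}\frac{\partial}{\partial\gamma^{i,l}}\Big),\qquad D_i=\frac{\partial}{\partial\gamma^{i,m}}\quad(i\ge2).$$

The operator $D_u=D_{u_1}\cdots D_{u_{|u|}}$ lowers weight by exactly $|u|_\alpha$.

For Lipschitz $z$, the chain rule gives $df(\chi_t)=\sum_aD_af(\chi_t)\,d\widehat z^a_t$. Iterating it, and then approximating a general $z$, yields the finite expansion

$$f(\chi_t)=\sum_uD_uf(\chi_s)\,Z^u_{s,t}.\tag{7}$$

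For $f\in\mathcal P_T$ and $T\ge2$, we have $\|D_af\|_1\le CT\|f\|_1$ and $|f(\chi_t)|\le C^T\|f\|_1$. Since $D_uf=0$ when $|u|>T/\alpha$,

$$\|D_uf\|_1+\sup_t|D_uf(\chi_t)|\le T^{CT}\|f\|_1\quad\text{for all }u.\tag{8}$$

In pathwise estimates such as (8), the constant $C$ may depend on $\epsilon$, on $B$ and on the path.

## B. Proofs

### B.1 A perturbation lemma

A signature polynomial cannot remain very small under a suitable random smooth perturbation of the path. The same perturbation works for every path of moderate size.

**Lemma B.1.** *There is $C_1=C_1(d,q)$ with the following property. Let $L\ge k\ge2$, and let $\phi$ be supported on words of length at most $k$. For every $b\in(0,1]$ outside a set of measure at most $1/L$, there is a random test path $\psi$, with $\|\psi\|_{C^q}\le1/L$, such that*

$$\mathbb P_\psi\Big(\big|\langle\phi,S(\widehat{z+\psi}_{[0,b]})\rangle\big|<L^{-C_1k}\|\phi\|_\infty\Big)\le\frac1L$$

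*for every rough path $z$ satisfying $|S^I(z_{[s,t]})|\le L^{|I|}$ for all $s\le t$ and $|I|\le k$.*

*Proof.* In this proof $C$ depends only on $d$ and $q$. Assume $\|\phi\|_\infty=1$. Let $e_1,\dots,e_d$ be the generators of the tensor algebra. For $I=i_1\cdots i_j\in\{2,\dots,d\}^j$ and $s\in\Delta_j$, define

$$K^z_I(s)=\langle\phi,\ Z_{0,s_1}e_{i_1}Z_{s_1,s_2}\cdots e_{i_j}Z_{s_j,b}\rangle.$$

Write $K_I$ for this kernel when $z=0$, and $\|K_I\|$ for the supremum of $|K_I|$ on $\Delta_j$.

*Step 1: some kernel is large.* Let $g_0,\dots,g_j$ be the gaps between $0,s_1,\dots,s_j,b$. Then

$$K_I=\sum_{n_0,\dots,n_j}\phi_{1^{n_0}i_11^{n_1}\cdots i_j1^{n_j}}\prod_a\frac{g_a^{n_a}}{n_a!}.$$

Every coefficient of $\phi$ is thus a derivative at $g=0$, of order at most $k$, of some $K_I$. Markov's inequality on $[0,1/(k+1)]^{j+1}$ gives a word $I$ and a gap vector, with sum at most $1$, at which $|K_I|\ge L^{-Ck}$.

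Along a ray from the origin through this vector, $K_I$ is a polynomial of degree at most $k$ in $b=\sum_a g_a$. By (4),

$$b\ge\frac1{2L}\quad\text{and}\quad\max_I\|K_I\|\ge L^{-Ck}$$

outside a set of $b$ of measure at most $1/L$.

Fix such a $b$. Put $\Lambda=100dL^5$ and now choose $I$, of length $j$, to maximize $\Lambda^{|I|}\|K_I\|$. Then $\|K_I\|\ge L^{-Ck}$, and

$$\|K_{I'}\|\le\Lambda^{-l}\|K_I\|\quad\text{whenever }|I'|=j+l.\tag{9}$$

*Step 2: this kernel is stable.* We claim that

$$\sup_{\Delta_j}|K_I^z-K_I|\le\|K_I\|/4.\tag{10}$$

By approximation, we may take $z$ Lipschitz, with its coefficients of length $l\le k$ bounded by $(2L)^l$.

Expand each factor $Z$ in powers of $dz$. For each $l\ge1$, the difference $K^z_I(s)-K_I(s)$ contains at most $(dk)^l$ terms of the form

$$\int K_{I'}(s,r)\,dz^{a_1}_{r_1}\cdots dz^{a_l}_{r_l}.$$

Here $I'$ is obtained by inserting $l$ letters into $I$, with $j+l\le k$. The ordered variables $r$ are interlaced with the fixed points $s$ in a prescribed way.

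Apply the fundamental theorem of calculus successively to $r_1,\dots,r_l$. Each time, start from the current value of the variable's left neighbour, or from $0$ if it has none. All evaluation points stay in $\Delta_{j+l}$, and we obtain

$$K_{I'}(s,r)=\int\prod_{c=1}^l\mathbf 1\{r_c\ge r_c'\}\,\lambda(dr').$$

The signed measure $\lambda$ does not depend on $r$. Each variable contributes either an evaluation or the integral of a derivative over an interval of length at most $b$. By (3), $\lambda$ has mass at most $(5k^2)^l\|K_{I'}\|$.

For fixed $r'$, cut $[0,b]$ at the points $s$ and $r'$. The iterated integral of the product of indicators becomes a sum of at most $(2k)^l$ products of signature coefficients of $z$. Each product is bounded by $(2L)^l$. With (9), this gives

$$|K_I^z(s)-K_I(s)|\le\|K_I\|\sum_{l\ge1}\big(20dk^4L/\Lambda\big)^l\le\|K_I\|/4.$$

*Step 3: the perturbation.* If $j=0$, take $\psi=0$ and use (10).

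Otherwise, move a maximizer of $|K_I|$ a fraction $1/(16k^3)$ of the way towards the barycentre of $\Delta_j$. By (3), there are disjoint ordered intervals $O_1,\dots,O_j\subset(0,b)$ around its coordinates, of length at least $L^{-C}$, with the following property: on $\prod_a O_a$, the kernel $K_I$ has constant sign and modulus at least $\|K_I\|/2$.

Let $\psi_a$ be a smooth nondecreasing step from $0$ to $L^{-C}$ whose derivative is supported in $O_a$. Set $\psi=\sum_a\zeta_a\psi_ae_{i_a}$, with $\zeta$ uniform on $[0,1]^j$. For $C$ large enough, $\|\psi\|_{C^q}\le1/L$.

The function $Q(\zeta)=\langle\phi,S(\widehat{z+\psi}_{[0,b]})\rangle$ is a polynomial of degree at most $k$. By Duhamel's formula and (10),

$$|\partial_1\cdots\partial_jQ(0)|=\Big|\int K^z_I(s)\prod_ad\psi_a(s_a)\Big|\ge L^{-Ck}.$$

Markov's inequality gives $\sup_{[0,1]^j}|Q|\ge L^{-Ck}$, and (4) concludes. ∎

Taking $z=0$ shows that the coefficients $Z^u_{0,b}$ are linearly independent as functions of a smooth path and of its duration $b$.

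### B.2 Proof of Lemma 3.1

For smooth paths, many of the derivatives $D_vf$ are redundant. We first count the independent ones.

**Lemma B.2.** *For each $n$ there is a space of dimension at most $\dim V'_n$ that contains the vector $(D_vf(\chi_t))_{|v|_\alpha\le n}$ for every $t$ and every finite sum $f=\sum\theta_wS^w$.*

*Proof.* If $m=0$, the vector has $\dim V_n'$ entries. Let $m\ge1$.

Continue $\bar x$ after time $t$ by $P+\bar x'$. Here $P$ is its Taylor polynomial of degree $m$ at $t$, and $\bar x'$ is the $m$-fold primitive of an arbitrary smooth path $z'$ starting at $0$.

The span of the signature coefficients of $\widehat{\bar x'}$ is closed under integration against each coordinate. By the shuffle identity, it is also closed under multiplication by time. By Chen's identity, the value of $f$ along the continuation is therefore a finite sum $\sum_wc_wS^w(\widehat{\bar x'})$, with $c$ independent of $z'$ and of the duration.

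Expand this value in two ways using (7): from $\chi_t$, and from the state $\chi_*$ with trivial signature and $\gamma=0$. Linear independence gives

$$D_vf(\chi_t)=\sum_wc_w\,(D_vS^w)(\chi_*).$$

Monomials of positive weight vanish at $\chi_*$, so only words with $|w|_{H'}=|v|_\alpha$ contribute. The vector is thus a fixed linear image of $(c_w)_{|w|_{H'}\le n}$. ∎

*Proof of Lemma 3.1.* Let $R$ be a large integer, let $\theta\in\Theta_B$, and put $f=\sum_{|w|\le R^2}\theta_wS^w$. By factorial decay, $|y^\theta_t-f(\chi_t)|\le e^{-\kappa'R^2/2}$ for all $t$.

The polynomial $D_vf$ vanishes if $|v|>CR^2$. Otherwise it is a combination of terms $\gamma^\beta\partial_uf$ with $|\beta|,|u|\le|v|$, whose coefficients have total mass at most $(d+|v|)^{|v|}$. Factorial decay gives $|\partial_uf(\chi_t)|\le CB^{|u|}$. Hence, with $\Lambda=R^3$,

$$\sup_t|D_vf(\chi_t)|\le C\Lambda^{|v|}.\tag{11}$$

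For $n=1,\dots,R$, take the grid $\Gamma_n=\ell_n\mathbb Z\cap[0,1]$, where

$$\ell_n=(2dA\Lambda)^{-1/\alpha}e^{-\kappa'(R-n+1)}.$$

We define approximations $g^v$ of $D_vf(\chi)$ by downward recursion. Set $g^v=0$ if $|v|_\alpha\ge R$. If $n-1\le|v|_\alpha<n$, let $t'$ be the last point of $\Gamma_n$ in $[0,t]$ and set

$$g^v_t=D_vf(\chi_{t'})+\sum_{u\ne\emptyset}g^{uv}_{t'}Z^u_{t',t}.$$

Let $\tau(v)=(R-|v|_\alpha)_+$. We claim that

$$\sup_t|D_vf(\chi_t)-g^v_t|\le C\Lambda^{|v|}e^{-\kappa'\tau(v)^2/2}.$$

When $\tau(v)=0$, this is (11). Otherwise (5), (7) and the induction hypothesis bound the left side by

$$C\Lambda^{|v|}\sum_{u\ne\emptyset}(2d)^{-|u|}\exp\big(-\kappa'\tau(uv)^2/2-\kappa'\tau(v)|u|_\alpha\big).$$

The claim follows because $\tau(uv)^2/2+\tau(v)|u|_\alpha\ge\tau(v)^2/2$ and $\sum_{u\ne\emptyset}(2d)^{-|u|}=1$.

Thus $\|y^\theta-g^\emptyset\|_\infty\le Ce^{-\kappa'R^2/2}$. The function $g^\emptyset$ depends linearly on the vectors $(D_vf(\chi_{t'}))_{|v|_\alpha\le n}$, for $n\le R$ and $t'\in\Gamma_n$. By Lemma B.2, it lies in a space independent of $\theta$, of dimension at most

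$$\sum_{n\le R}\#\Gamma_n\,\dim V'_n\le R^Ce^{\kappa'R}.$$

Take the largest $R$ with $R^Ce^{\kappa'R}<j$, so that $R\sim\log j/\kappa'$. Choosing $\epsilon$ small enough proves the lemma. ∎

### B.3 A Markov inequality along the path

Elements of $\mathcal P_\tau$ cannot oscillate much faster than the dimension of this space allows.

**Lemma B.3.** *Let $h_\tau=1/\lceil T^6e^{\kappa'\tau}\rceil$. There is a deterministic constant $C_2$, bounded as $\epsilon\to0$, such that the following holds almost surely for all large integers $T$. For every integer $0\le\tau\le T$ and every $f\in\mathcal P_\tau$,*

$$\max_uh_\tau^{|u|_\alpha}|D_uf(\chi_t)|\le e^{C_2\epsilon T^2}\big(|f(\chi_t)|+e^{-T^3}\|f\|_1\big)$$

*outside a set of times of measure at most $3/T$.*

*Proof.* Put $h=h_\tau$, $k=\lceil T/\alpha\rceil$ and $L=e^{2(\kappa'+1)\epsilon T}$.

Fix an integer $A_0$. If $m=0$, let $\mathcal G$ be the set of rough paths of norm at most $A_0$. If $m\ge1$, let it be the set of paths having some lift of norm at most $A_0$; this set is closed by the Arzelà–Ascoli theorem. By Assumption 1, it suffices to prove the result almost surely on each event $\{z\in\mathcal G\}$.

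*One block.* Fix $f$ and a block $[s,s+h]$ with $s\in h\mathbb Z$. Define

$$\tilde z_b=h^{-\alpha}(z_{s+bh}-z_s),\qquad \phi_u=h^{|u|_\alpha}D_uf(\chi_s).$$

The vector $\phi$ is $\mathcal F_s$-measurable and supported on words of length at most $k$. By (7),

$$f(\chi_{s+bh})=\langle\phi,S(\widehat{\tilde z}_{[0,b]})\rangle.$$

Call $b$ *bad* if $\tilde z\in\mathcal G$ and this value has modulus less than $L^{-C_1k}\|\phi\|_\infty$. Let $\beta_s$ be the Lebesgue measure of the bad set. It is $\mathcal F_{s+h}$-measurable.

Condition on $\mathcal F_s$. Take $b$ outside the exceptional set of Lemma B.1, and draw the corresponding $\psi$ independently of $\tilde z$. Translating $\tilde z$ by $\psi$ translates $\bar x$ by $h^{H-\epsilon}$ times the rescaled $m$-fold primitive of $\psi$. By Assumption 2 with $H''=H+\epsilon$, the conditional probability that $b$ is bad changes by at most $Ch^{-2\epsilon}/L$. This is at most $1/T$ for large $T$.

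If $\tilde z+\psi\in\mathcal G$, then $\tilde z$ has a lift of norm at most $C(1+A_0)$. It therefore satisfies the hypothesis of Lemma B.1 for large $T$. By Fubini's theorem, $b$ is bad for the translated path with probability at most $1/L$. Integrating over $b$ gives

$$\mathbb E[\beta_s\mid\mathcal F_s]\le 2/L+1/T\le2/T.$$

*All blocks and all polynomials.* Azuma's inequality over the $1/h$ blocks gives

$$\mathbb P\Big(h\sum_s\beta_s>3/T\Big)\le\exp\big(-T^4e^{\kappa'\tau}/2\big).$$

By (6), the unit ball of $\mathcal P_\tau$ has an $e^{-2T^3}$-net with at most $\exp(CT^3e^{\kappa'\tau})$ points. Take a union bound over the net and over $\tau$, and apply the Borel–Cantelli lemma. Almost surely, for large $T$, we have $h\sum_s\beta_s\le3/T$ at every point of every net.

On $\{z\in\mathcal G\}$, all rescaled blocks belong to $\mathcal G$. For $t\in[s,s+h]$, formulas (5) and (7), applied to $D_uf$, give

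$$h^{|u|_\alpha}|D_uf(\chi_t)|\le\|\phi\|_\infty\sum_{|u'|\le k}A^{|u'|}\le L^k\|\phi\|_\infty.$$

So every net point satisfies

$$\max_uh^{|u|_\alpha}|D_uf(\chi_t)|\le L^{(C_1+1)k}|f(\chi_t)|$$

outside a set of measure at most $3/T$. By (8), replacing a unit vector $f$ by a nearest net point changes each $D_uf(\chi_t)$ by at most $e^{-T^3}/2$.

Finally, $L^{(C_1+1)k}\le e^{C_2\epsilon T^2}$. The constant $C_2$ stays bounded as $\epsilon\to0$, because $C_1$ depends only on $d$ and $q$, and $\alpha\to H-m>0$. ∎

### B.4 Proof of Lemma 3.2

It suffices to treat integer $T$. Let $\theta\in V_T$ with $\|\theta\|_2=1$, and put $f=\sum\theta_wS^w\in\mathcal P_T$. By (2), $\|\theta\|_\infty\ge e^{-CT}$ and $\|f\|_1\le e^{CT}$.

*Step 1: one derivative is large at all times.* We first show that

$$\max_w|D_wf(\chi_0)|\ge T^{-CT}.\tag{12}$$

If $m=0$, this holds because $D_wf(\chi_0)=\theta_w$.

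If $m\ge1$, let $P$ be the Taylor polynomial of degree $m$ of $\bar x$ at $0$. Apply Lemma B.1 to the path $P$, with $\phi=\theta$, $k=L=T$ and $m+1$ in place of $q$. It gives $b$ and $\psi$ with

$$|\langle\theta,S(\widehat{P+\psi}_{[0,b]})\rangle|\ge T^{-CT}.$$

The path $P+\psi$ starts from the state $\chi_0$, and its $m$-th derivative is $1$-Lipschitz. By (7), the left side is at most $e^d\max_w|D_wf(\chi_0)|$. This proves (12).

Now choose $w$ to maximize $(3dA)^{|w|}|D_wf(\chi_0)|$. By (5) and (7),

$$|D_wf(\chi_t)-D_wf(\chi_0)|\le|D_wf(\chi_0)|\sum_{l\ge1}3^{-l}=\tfrac12|D_wf(\chi_0)|.$$

Since $|w|_\alpha\le T$, we obtain

$$\inf_t|D_wf(\chi_t)|\ge T^{-CT}.\tag{13}$$

*Step 2: descent to $f$.* Fix an integer $J$. For $0\le a\le J$, let $v_a$ be the shortest suffix of $w$ with $|v_a|_\alpha\ge aT/J$, or $w$ itself if there is none. Then $v_0=\emptyset$ and $v_J=w$. Moreover, $v_a=u_av_{a-1}$ with $|u_a|_\alpha\le T/J+1$.

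Put $f_a=D_{v_a}f$ and $\tau_a=\lceil T(J-a+1)/J\rceil$. If $u_a$ is empty, then $f_a=f_{a-1}$. Otherwise $f_{a-1}\in\mathcal P_{\tau_a}$, and Lemma B.3 applies to it. Using (8), outside a set of times of measure at most $3J/T$ we have, for all $1\le a\le J$,

$$|f_{a-1}(\chi_t)|\ge e^{-C_2\epsilon T^2}\,h_{\tau_a}^{T/J+1}\,|f_a(\chi_t)|-T^{CT}e^{-T^3}.$$

Start from (13) and descend from $a=J$ to $a=1$. The main term is always at least $e^{-O(T^2)}$, so the subtracted term is negligible. Since $\sum_a\tau_a=T(J+1)/2+O(J)$,

$$\log|y^\theta_t|\ge-\frac{\kappa'}2\Big(1+\frac1J\Big)T^2-C_2J\epsilon T^2-O(T\log T),$$

uniformly in $\theta$. Choose $J$ large, and then $\epsilon$ small. Countably many such choices cover all $\eta>0$. ∎

### B.5 Proof of Theorem 3.3

The unit ball of $\ell^2$ lies in $\Theta_1$. By Lemma 3.1, its image under $M^{-1/2}\mathbf S_\infty$ lies within distance $\exp(-(1-\eta)\log^2j/(2\kappa))$ of a space of dimension less than $j$. This bounds $\sigma_j(M,\infty)$, and removing columns cannot increase singular values.

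For the lower bound, condition on $x$. The sets $\{t:|y^\theta_t|\ge c\}$, for $\theta\in V_T$ and $c>0$, are preimages of unions of two half-spaces. They form a class of VC dimension $O(\dim V_T)$.

Suppose $M\ge C\dim V_T$. By the Vapnik–Chervonenkis inequality, the empirical and Lebesgue measures of all these sets differ by at most $1/4$, except with probability $e^{-M/C}$. The classes are nested in $T$. By the Borel–Cantelli lemma, this approximation holds almost surely for all large $M$ and all admissible $T$.

Lemma 3.2 then gives, for large $T$ and every $M\ge C\dim V_T$,

$$M^{-1/2}\|\mathbf S_\infty\theta\|_2\ge\tfrac12e^{-(1+\eta)\kappa T^2/2}\|\theta\|_2\qquad(\theta\in V_T).\tag{14}$$

Take the least integer $T$ with $\dim V_T\ge j$. By (2), $T=\log j/\kappa+O(1)$ and $\dim V_T=O(j)$. The words involved have length at most $T/\min(H,1)$, so they are columns of $\mathbf S_N$ when $N\ge C\log j$. The min–max principle concludes. ∎

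### B.6 Proof of Theorem 3.4

Fix $0<\eta<1$ and let $j=\lceil j_M^{1+\eta}\rceil$. By Lemma 3.1, there is a space $E_j$ whose approximation error is $o(M^{-1/2})$. Least squares on $E_j$ has risk at most $(j+o(1))/M$. This is the upper bound in (i).

Likewise, $M\sigma_j(M,\infty)^2\to0$. Every subspace of dimension at least $j$ therefore contains a unit vector $\theta$ with $\|\mathbf S_\infty\theta\|_2=o(1)$. The Kullback–Leibler divergence between the observations under $\theta$ and under $-\theta$ tends to zero. This proves the converse in (ii).

Now take $T$ as in (ii) and put $D=\dim V_T=M^{o(1)}$. By (14),

$$\|\mathbf S_\infty\theta\|_2\ge\tfrac12M^{\eta/2}\|\theta\|_2\qquad(\theta\in V_T).$$

Least squares on $V_T$ thus satisfies $\mathbb E\|\widehat\theta-\theta\|_2^2\le4DM^{-\eta}\to0$, which completes (ii).

The same inequality shows that $\mathbf S_\infty\Theta_B$ contains a $D$-dimensional ball of radius $\sqrt D$. It therefore contains an isometric copy of $[-1,1]^D$. The uniform prior on this cube gives $D$ independent scalar Gaussian problems, each with the same positive Bayes risk. The minimax risk is thus at least a constant times $D/M\asymp j_M^{1-\eta}/M$. Letting $\eta\to0$ proves (i). ∎

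### B.7 Proof of Proposition 4.1

Assumption 1 for $X^H$ is the standard Hölder regularity of fractional Brownian motion and of its lift (Friz and Victoir, 2010, Chapter 15).

For Assumption 2, use the Mandelbrot–Van Ness representation and the filtration of its Brownian motion $W$. For $t\ge s$, $X^H_t$ is the sum of an $\mathcal F_s$-measurable term and

$$c_H\int_s^t(t-r)^{H-1/2}\,dW_r.$$

Let $\mathcal I^a$ denote fractional integration of order $a$, and take an integer $q\ge H+1/2$. A test path can be written as $\psi=\mathcal I^{H+1/2}g$, where

$$g=\mathcal I^{\,q-H-1/2}\psi^{(q)},\qquad\|g\|_{L^2}\le C\|\psi\|_{C^q}.$$

By Brownian scaling, translation by $h^H\psi((\cdot-s)/h)$ corresponds to a shift of $W$ on $[s,s+h]$ with Cameron–Martin norm at most $C\|\psi\|_{C^q}$. The Cameron–Martin theorem and Pinsker's inequality give the total variation bound. Replacing $H$ by $H''>H$ only makes the shift smaller.

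For $H\le1/2$, the lift is an almost sure limit of lifts of piecewise linear approximations. It is therefore a measurable function of the path that commutes with smooth translations, and the bound passes to it.

For the second statement, choose non-integers $H_l\in(H,H+1)$ decreasing to $H$. Set $G=\sum_lc_lX^{H_l}$, with independent summands and with $c_l>0$ small enough that the series converges almost surely in the Hölder space of order $H$. Assumption 1 then holds for $\bar x^0+\delta G$.

Given $H''>H$, choose $l$ with $H_l<H''$ and absorb the translation into the $l$-th summand. Adding the other, conditionally independent, summands does not increase total variation distance. Assumption 2 follows, with $q=\lceil H\rceil+2$. ∎
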